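\documentclass[manuscript,screen,nonacm]{acmart}

\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\drift}{\operatorname{drift}}

\begin{document}

\title{FSW-Sketch: An Optimal Framework for Forgetting Expired Data over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sliding windows are often adopted because old data may not be retained. The model, however, only requires accuracy on the latest $w$ items, and expired items may still influence an algorithm's memory and answers. We determine how much space it takes to remove this influence. We propose \textsc{FSW-Sketch}, which converts \emph{any} randomized sliding-window algorithm, for \emph{any} problem, into one whose memory is exactly independent of the expired items. Over a domain of size $m$, it turns $\sigma \geq \log w$ bits into $O(\sigma\sqrt{w\log m})$ bits. We prove that the factor $\sqrt{w}$ is optimal up to a logarithmic factor, even if only the answers have to forget, and only approximately. If expired items may be kept for $g$ more steps, the optimal factor is $\tilde{\Theta}(\min\{\sqrt{w}, w/g\})$. An exponential gap also occurs for a natural problem. The drift (Euclidean diameter) of a window of frequency vectors has a constant-factor approximation in polylogarithmic space, but a forgetful $c$-approximation takes $w^{(1+o(1))/(2c^2)}$ bits, where the $o(1)$ term vanishes as $c$ grows. In contrast, item frequencies and other smooth statistics can be maintained with both exact forgetting and differential privacy at a polylogarithmic cost.
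\end{abstract}

\maketitle

\section{Introduction}
\label{sec-intro}

Services that monitor searches, sensors, or network traffic receive their data as a stream and summarize it in a small memory. When the items describe people, two kinds of protection are expected. The published statistics should not expose any individual, which is formalized by differential privacy (DP) under continual observation \cite{DNPR10,CSS11}. In addition, the data should be deleted after a fixed period.

The second requirement is the usual reason for studying privacy in the sliding window model \cite{DGIM02}, where queries concern the latest $w$ items. Upadhyay \cite{Upadhyay19}, Blocki et al.~\cite{BLMZ23}, Epasto et al.~\cite{Epasto23}, and Wang, Wang, and Chen \cite{DPSW} all motivate their algorithms by retention policies or laws. Yet the model does not enforce deletion. It restricts neither what the memory contains nor which of several accurate answers is returned. The smooth histogram \cite{BO07} keeps a summary that begins before the window, and the positions of its checkpoints depend on expired items. \textsc{DPSW-Sketch} \cite{DPSW} also answers from a sketch that begins before the window. The latter is easy to repair, since its additive error can absorb the loss of a few more items. This repair is not available when the oldest items of the window can decide the answer.

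We call an algorithm \emph{forgetful} if changing the expired items never changes its memory. There are two obvious general ways to achieve this: store the window, or run a separate copy of the algorithm from every starting position. Both take space linear in $w$. This raises a basic question about the model: \emph{if a problem can be solved over sliding windows in a small space, can it be solved in a small space while really deleting the expired data?}

\paragraph{Our Contributions}
We show that the worst-case price of forgetting is a factor of $\tilde{\Theta}(\sqrt{w})$ in space. Our framework, \textsc{FSW-Sketch} (for \emph{forgetful sliding window}), borrows the layout of \textsc{DPSW-Sketch}, which divides a window into about $\sqrt{w}$ substreams and places a few checkpoints in each. An arbitrary problem has no smooth function to guide the checkpoints and no sketches to add up. We use instead the largest entropy that the algorithm's own memory can have, over all pasts that could precede a given suffix. This quantity does not depend on the true past. It is monotone and bounded, and wherever it is nearly constant, one checkpoint serves many windows. Our main results are as follows.
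\begin{itemize}
  \item Every sliding-window algorithm with $\sigma \geq \log w$ bits can be made forgetful with $O(\sigma\sqrt{w\log m})$ bits, at the cost of an arbitrarily small constant in its failure probability (Theorem~\ref{thm-main}).
  \item Some problem has a deterministic algorithm with $O(\log w)$ bits but needs $\Omega(\sqrt{w})$ bits if the distribution of each answer is to be nearly independent of the expired items. The two bounds match within $O(\log w)$ for every grace period (Theorem~\ref{thm-lower}).
  \item Forgetting is exponentially expensive for detecting drift within a window. We determine the exponent of $w$ up to a factor that tends to $1$ as the approximation ratio grows (Theorems~\ref{thm-drift} and~\ref{thm-drift-upper}).
  \item For smooth functions, we give an efficient forgetful histogram that also preserves DP. It solves the frequency estimation problem of \cite{DPSW} with exact forgetting, and with space and additive privacy error polylogarithmic in $w$ (Theorem~\ref{thm-smooth} and Corollary~\ref{cor-freq}).
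\end{itemize}
The general conversion is a result about space. It is not efficient in time, and we do not claim that it preserves DP. The lower bounds hold for all algorithms, private or not, regardless of running time.

\section{Related Work}
\label{sec-lit}

Exponential histograms \cite{DGIM02} and smooth histograms \cite{BO07} are the standard tools for sliding windows. Private sliding-window sketches were given in \cite{CLSX12,Upadhyay19,BLMZ23,DPSW}, and Epasto et al.~\cite{Epasto23} made the smooth histogram private at a polylogarithmic cost. These works do not require forgetting. Some particular algorithms, such as priority sampling \cite{BDM02}, are forgetful by construction. The only general conversion that we know is to restart the algorithm periodically, so that it depends on the last $2w$ items. Krauthgamer and Reitblat \cite{KR19} attribute this observation to Braverman.

Our definition adapts history independence \cite{Micciancio97,NT01} and exact machine unlearning \cite{CY15} to windows. Space bounds for unlearning were proved in \cite{Ghazi23,Chera25} for arbitrary deletion requests. In our setting items leave in order of arrival, the deleted item is not supplied again, and we compare against algorithms that already answer correctly after each deletion. Recent papers \cite{Kaplan26,Cohen26} combine continual DP with retroactive changes to the data. Immorlica et al.~\cite{ILMS24} allow an algorithm to store only recent items and show that its choice of items can still encode older data. Our definition excludes this. The ``forget'' operations studied in \cite{LNSW25} change the statistic to be estimated and do not restrict the content of the memory.

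The diameter of a window has a $(3+\epsilon)$-approximation that stores logarithmically many points \cite{CSS16}. Polynomial lower bounds for diameter are known in streams with arbitrary deletions \cite{KPSW25,PSW26,GH26}, including $n^{\tilde{\Omega}(1/c^2)}$ for a $c$-approximation on $n$ Euclidean points \cite{PSW26}. By \cite{CSS16}, no such bound holds for ordinary sliding-window algorithms. Our lower bounds are closer in spirit to those for pseudo-deterministic streaming \cite{GGMW20}, although we allow answers to be random.

\section{Preliminaries}
\label{sec-definition}

Let $[n] = \{1,\dots,n\}$. A stream $S = [s_1,s_2,\dots]$ consists of items from a domain $\mathcal{E}$ of size $m \geq 2$ and is fixed in advance. We write $S[i,j] = [s_i,\dots,s_j]$. The window at time $t \geq w \geq 2$ is the sequence $W_t = S[t-w+1,t]$, and earlier items have \emph{expired}. A \emph{problem} assigns a nonempty set of acceptable answers to each time, window, and query.

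An algorithm with $\sigma$ bits computes its memory $M_t \in \{0,1\}^\sigma$ from $t$, $M_{t-1}$, $s_t$, and fresh coins. It answers a query from $t$, $M_t$, and fresh coins. Its failure probability is at most $\eta$ if, for every stream, time $t \geq w$, and query, the answer is acceptable with probability at least $1-\eta$. As is usual in streaming lower bounds, only the memory kept between steps is charged. Coins that are needed later must be stored.

\paragraph{Smooth Functions}
Let $\phi$ be a positive function on nonempty sequences of at most $w$ items, whose largest and smallest values have ratio at most $\Phi \geq 2$. Following \cite{BO07}, $\phi$ is $(\alpha_1,\alpha_2)$-smooth, where $0<\alpha_2\leq\alpha_1<1$, if two conditions hold whenever $B$ is a suffix of $A$. First, $\phi(B)\leq\phi(A)$. Second, $\phi(B)\geq(1-\alpha_2)\phi(A)$ implies $\phi(BC)\geq(1-\alpha_1)\phi(AC)$ for every continuation $C$.

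\paragraph{Privacy Definition}
An algorithm is (event-level) $\varepsilon$-DP if changing one item changes the probability of any event about its entire output sequence by a factor of at most $\exp(\varepsilon)$. Let $f$ denote the frequency vector of the items read so far. We use the following result of Epasto et al., with the success probability amplified by taking medians.

\begin{theorem}[{\cite[Theorems~1.4 and~5.4]{Epasto23}}]
\label{thm-cs}
For $\gamma,\eta_0,\varepsilon_0\in(0,1)$, there is an $\varepsilon_0$-DP insertion-only algorithm for streams of length at most $w$ with the following guarantee. With probability at least $1-\eta_0$, its release at every step gives estimates of $\|f\|_2$ and of every $f_e$ with error at most $\gamma\|f\|_2+\xi$. Both $\xi$ and the space are $\poly(\log\frac{wm}{\eta_0},\frac1\gamma,\frac{1}{\varepsilon_0})$.
\end{theorem}

The algorithm is a CountSketch \cite{CCF02} whose counters are released by the tree mechanism \cite{DNPR10,CSS11}. With discrete Laplace noise and modular counters, its memory and releases are finite bit strings.

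\paragraph{Information Inequalities}
Entropy $H$, mutual information $I$, and divergence $D$ are measured in nats, and $\TV$ is total variation distance. Pinsker's inequality states that $D(\nu\|\mu)\geq2\TV(\nu,\mu)^2$. We need two standard facts. The first follows from Csisz\'ar's Pythagorean inequality \cite{Csiszar75}, and the second is the one-way bound for the Index problem \cite{KNR99}. We include their short proofs.

\begin{lemma}
\label{lm-entropy}
Let $\pi$ maximize entropy over a convex set $\mathcal{K}$ of distributions on a finite set. Then $2\TV(\nu,\pi)^2\leq H(\pi)-H(\nu)$ for every $\nu\in\mathcal{K}$.
\end{lemma}
\begin{proof}
For $\lambda\in(0,1)$, let $\mu=(1-\lambda)\pi+\lambda\nu\in\mathcal{K}$. Then
\[
H(\pi)\geq H(\mu)=(1-\lambda)\big(H(\pi)+D(\pi\|\mu)\big)+\lambda\big(H(\nu)+D(\nu\|\mu)\big).
\]
Hence $H(\pi)-H(\nu)\geq D(\nu\|\mu)\geq2(1-\lambda)^2\TV(\nu,\pi)^2$. Let $\lambda\to0$.
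\end{proof}

\begin{lemma}
\label{lm-index}
Let $Y$ be uniform in $\{0,1\}^k$, and let $M$ be a $\sigma$-bit random variable. If $P_{r,y}$ is the distribution of $M$ given $Y_r=y$, then $\frac1k\sum_{r=1}^k\TV(P_{r,0},P_{r,1})\leq\sqrt{2\sigma/k}$.
\end{lemma}
\begin{proof}
Pinsker's inequality gives $I(M;Y_r)\geq\TV(P_{r,0},P_{r,1})^2/2$. Since the bits are independent, $\sum_rI(M;Y_r)\leq I(M;Y)\leq\sigma$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Problem Formulation}
A retention policy may allow a grace period of $g\geq0$ steps. Two streams are \emph{$g$-equivalent at time $t$} if they agree at all positions $i$ with $t-w-g<i\leq t$.

\begin{definition}[Forgetful Algorithm]
\label{def-strong}
An algorithm is \emph{$g$-forgetful} if, for every fixing of its coins and every $t$, the memory $M_t$ is the same on any two streams that are $g$-equivalent at time $t$. It is \emph{forgetful} if this holds for $g=0$.
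\end{definition}

\begin{definition}[Forgetful Answers]
\label{def-weak}
An algorithm has \emph{$(g,\tau)$-forgetful answers} if, for every $t$ and every query, the distributions of its answer on any two streams that are $g$-equivalent at time $t$ have total variation distance at most $\tau$.
\end{definition}

Our algorithms satisfy Definition~\ref{def-strong}, which implies Definition~\ref{def-weak} with $\tau=0$. Our lower bounds assume only Definition~\ref{def-weak}. They therefore also cover $(\varepsilon,\delta)$-approximate unlearning with small constant parameters, for which $\tau\leq\exp(\varepsilon)-1+\delta$.

\section{The FSW-Sketch Framework}
\label{sec-method}

Fix any sliding-window algorithm $\mathcal{A}$ with $\sigma$ bits and failure probability at most $\eta$. Section~\ref{subsec-alg} converts $\mathcal{A}$ into a forgetful algorithm, and Section~\ref{subsec-theory} analyzes the result.

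\subsection{Algorithm Description}
\label{subsec-alg}

The framework has a substream length $\ell\leq w$ and a tolerance $\theta\in(0,1)$. Consider a substream $S[v-\ell+1,v]$, where $v$ is a multiple of $\ell$. For each position $i$ in it, define
\[
\mathcal{K}_i=\operatorname{conv}\big\{\text{distribution of the memory of $\mathcal{A}$ after reading $p$ and then $S[i,v]$}\;:\;p\in\mathcal{E}^{i-1}\big\}.
\]
This polytope contains the memory distributions obtained by replacing everything before position $i$ with an imaginary, possibly random, past. Let $\pi_i$ be its unique distribution of maximum entropy, and let $h_i=H(\pi_i)$. A past of length $i$ may end with $s_i$, so
\begin{equation}
\label{eq-nested}
\mathcal{K}_i\subseteq\mathcal{K}_{i+1}\qquad\text{and}\qquad0\leq h_i\leq h_{i+1}\leq\sigma\qquad(v-\ell<i<v).
\end{equation}

\paragraph{Sketch Construction}
Algorithm~\ref{alg:construct} buffers the current substream. When the substream is complete, it places a checkpoint at the last position and wherever $h_i$ crosses a multiple of $2\theta^2$. For each checkpoint $j$, it draws a memory state from $\pi_j$ and runs $\mathcal{A}$ onward from that state. The coins of each step are divided into independent parts labeled by positions, and the copy for checkpoint $j$ uses only the parts labeled $j$. The copies are stored with the ages of their checkpoints, in order of age, and unused memory is set to zero.

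\begin{algorithm}[t]
\small
\caption{\textsc{FSW-Sketch} Construction (step $t$)}
\label{alg:construct}
\begin{algorithmic}[1]
\State Delete the copy $\mathcal{A}_{t-w}$ if it exists
\State Feed $s_t$ to every remaining copy, and append $s_t$ to the buffer
\If{$\ell$ divides $t$}
  \For{$j=t$ \textbf{down to} $t-\ell+1$}
    \State Compute $\pi_j$ and $h_j$ from $S[j,t]$
    \If{$j=t$ \textbf{or} $\lfloor h_j/(2\theta^2)\rfloor<\lfloor h_{j+1}/(2\theta^2)\rfloor$} \Comment{$j$ is a checkpoint}
      \State Create a copy $\mathcal{A}_j$ of $\mathcal{A}$ whose memory at time $t$ is drawn from $\pi_j$
    \EndIf
  \EndFor
  \State Empty the buffer
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Query Processing}
At time $t\geq w$, let $i=t-w+1$. The substream containing $i$ is complete because $\ell\leq w$. The query is passed to $\mathcal{A}_j$, where $j$ is the first checkpoint with $j\geq i$. Note that this copy has never seen $s_i,\dots,s_{j-1}$, although these items belong to the window.

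\subsection{Theoretical Analysis}
\label{subsec-theory}

We begin with the forgetting guarantee.

\begin{lemma}
\label{lm-forget}
\textnormal{\textsc{FSW-Sketch}} is forgetful.
\end{lemma}
\begin{proof}
Fix the coins. The buffer holds fewer than $w$ of the latest items. Let $j$ lie in a complete substream that ends at $v$. The polytopes $\mathcal{K}_j,\dots,\mathcal{K}_v$ are determined by $j$ and $S[j,v]$. Hence, whether $j$ is a checkpoint, and if so the memory of $\mathcal{A}_j$ at time $t$, depend only on $j$ and $S[j,t]$. Only copies with $j>t-w$ are stored, and their layout is canonical.
\end{proof}

Next, we show that the skipped items do little harm.

\begin{lemma}
\label{lm-accuracy}
\textnormal{\textsc{FSW-Sketch}} has failure probability at most $\eta+\theta$.
\end{lemma}
\begin{proof}
Fix a stream, a time $t$, and a query. Let $i$ and $j$ be as in query processing, and let $v\leq t$ be the end of their substream. For a memory state $x$, let $\psi(x)\in[0,1]$ be the probability that $\mathcal{A}$ gives an answer unacceptable for $W_t$ when it is put in state $x$ at time $v$ and then reads $S[v+1,t]$.

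For every $p\in\mathcal{E}^{i-1}$, the stream consisting of $p$ and then $S[i,t]$ has window $W_t$ at time $t$. By the correctness of $\mathcal{A}$, the mean of $\psi$ is therefore at most $\eta$ under each distribution that generates $\mathcal{K}_i$. By linearity, $\mathbb{E}_{\pi_i}[\psi]\leq\eta$.

There is no checkpoint among $i,\dots,j-1$, so $h_j-h_i<2\theta^2$. By Eq.~\ref{eq-nested}, $\pi_i\in\mathcal{K}_j$. Lemma~\ref{lm-entropy}, applied to $\mathcal{K}_j$, gives $\TV(\pi_i,\pi_j)\leq\theta$. The failure probability is thus $\mathbb{E}_{\pi_j}[\psi]\leq\eta+\theta$.
\end{proof}

Counting the checkpoints now yields the main result.

\begin{theorem}
\label{thm-main}
Suppose that a problem has a sliding-window algorithm with $\sigma\geq\log_2w$ bits and failure probability at most $\eta$. Then the following hold.
\begin{enumerate}[label=\arabic*.]
  \item For every $\theta\in(0,1)$, it has a forgetful algorithm with failure probability at most $\eta+\theta$ that uses $O\big(\frac{\sigma}{\theta}\sqrt{w\log m}\big)$ bits.
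  \item For every $g\leq w$, it has a $g$-forgetful algorithm with failure probability at most $\eta$ that uses $O\big(\frac{\sigma w}{g+1}\big)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
By Eq.~\ref{eq-nested}, a substream has at most $1+\sigma/(2\theta^2)$ checkpoints. At most $\lceil w/\ell\rceil$ complete substreams meet the window, and a copy with its age takes $O(\sigma)$ bits. Between steps, the buffer holds at most $\ell-1$ items. The total space is
\[
O\Big((\ell-1)\log m+\frac{w}{\ell}\cdot\frac{\sigma^2}{\theta^2}\Big).
\]
Take $\ell=\lceil\frac{\sigma}{\theta}\sqrt{w/\log m}\rceil$. If $\ell\leq w$, the first claim follows from Lemmas~\ref{lm-forget} and~\ref{lm-accuracy}. Otherwise $w\log m\leq\frac{\sigma}{\theta}\sqrt{w\log m}$, and we store the window.

The second claim uses the restarting idea mentioned in Section~\ref{sec-lit}. At each time $u\equiv1\pmod{g+1}$, start a copy of $\mathcal{A}$ as if it had already read $u-1$ occurrences of a fixed item. Delete it once $u\leq t-w-g$. At most $\lceil(w+g)/(g+1)\rceil$ copies exist at a time. One of them has $u\leq t-w+1$, and it answers the query.
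\end{proof}

\paragraph{Comparison with Existing Frameworks}
The smooth histogram \cite{BO07} needs a smooth target function, and \textsc{DPSW-Sketch} \cite{DPSW} needs estimates that add across substreams. Theorem~\ref{thm-main} needs no structure in the problem and applies to search problems as well as to estimation. Entropy has been used before to bound the number of updates of a lazy algorithm, for example in private multiplicative weights \cite{HR10}. Here it is applied to the memory states of an arbitrary algorithm under imaginary pasts.

\section{Lower Bounds}
\label{sec-lower}

Both proofs in this section move from an input whose answer must be $0$ to one whose answer must be $1$ by two kinds of steps. One kind changes a part of the window that is hidden among many similar parts, which a small memory cannot notice. The other kind replaces the expired items, which a forgetful algorithm may not notice. Different parts are hidden by different pasts, so an ordinary algorithm escapes the argument.

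\subsection{Optimality of the Framework}

\begin{theorem}
\label{thm-lower}
Let $\lambda=\min\{\sqrt{w},w/(g+1)\}\geq8$. There is a problem with binary items and binary answers such that the following hold.
\begin{enumerate}[label=\arabic*.]
  \item It has a deterministic sliding-window algorithm with $O(\log w)$ bits.
  \item Every algorithm with failure probability at most $1/3$ and $(g,1/6)$-forgetful answers uses $\Omega(\lambda)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ be the power of two in $(\lambda/8,\lambda/4]$, and let $\ell=\lfloor w/k\rfloor$. Since $w/k\geq4\max\{\sqrt{w},g+1\}$, we have $\ell\geq8k+g$. Divide the stream into \emph{rounds} of $\ell$ bits. A round is read as a \emph{table} $X\in\{0,1\}^k$, then a \emph{pointer} $z\in[k]$, then a one-bit \emph{tag}, and then at least $g$ bits of padding.

A window that starts at the beginning of a round contains exactly $k$ complete rounds. Suppose that they all have the same pointer $z$. Then the acceptable answers are
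\begin{enumerate}[label=(\alph*)]
  \item the OR of $X[z]$ over these $k$ rounds, and
  \item the tag of the oldest of these rounds.
\end{enumerate}
The answer is forced when the two bits agree. For every other window, both $0$ and $1$ are acceptable.

\emph{Upper bound.} A \emph{run} is a maximal sequence of consecutive complete rounds with the same pointer. For the latest run, store its pointer $z$, the tag and age of its first round, and the age of the latest \emph{other} round in it with $X[z]=1$. Ages are counted in rounds and capped at $k+1$. To maintain these values, note the bit $X[z]$ of each incoming table, using the pointer of the previous round. This takes $O(\log w)$ bits. If the run began before the window, we know (a). If it began with the window, we know (b). If it began later, either answer is acceptable.

\emph{Lower bound.} For $a,y\in\{0,1\}$, generate a stream as follows. Choose $r,z\in[k]$ independently and uniformly. All pointers equal $z$, and all padding is zero. Round $r$ has tag $y$ and a uniform table subject to $X[z]=a$. Each other round among the first $k$ independently has a uniform tag and a uniform table subject to $X[z]=0$. Later rounds have zero tables and tags. The query is made when the window starts at round $r$.

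Let $F_{ay}$ be the probability that a given $\sigma$-bit algorithm answers $1$. Let $B_{ay}$ be the same probability when rounds $1,\dots,r-1$ are overwritten with zeros. Correctness gives $F_{00}\leq1/3$ and $B_{11}\geq2/3$. We connect these two values in three steps.

First, fix $z$, take $a=0$, and let $Y_1,\dots,Y_k$ be uniform tags for the first $k$ rounds. Let $M$ be the memory after round $k$. Given $Y_r=y$, it is distributed as in the experiment for $F_{0y}$ with this value of $r$. The rest of the stream and the query time depend only on $r$ and $z$. Lemma~\ref{lm-index} gives $|F_{00}-F_{01}|\leq\sqrt{2\sigma/k}$.

Second, round $r-1$, if it exists, ends with $g$ zeros. Overwriting thus produces a $g$-equivalent stream, and $|F_{01}-B_{01}|\leq1/6$.

Third, fix $r$, and let $M$ be the memory after $r-1$ zero rounds and a uniform table $Y$. Given $Y_z=a$, it is distributed as in the experiment for $B_{a1}$ with this value of $z$. The rest of the stream is generated from $r$, $z$, and fresh randomness. Lemma~\ref{lm-index} gives $|B_{01}-B_{11}|\leq\sqrt{2\sigma/k}$.

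Together, $1/3\leq1/6+2\sqrt{2\sigma/k}$, and so $\sigma\geq k/288=\Omega(\lambda)$.
\end{proof}

For this problem, Theorem~\ref{thm-main} gives $O(\lambda\log w)$ bits. Hence no general conversion can improve its dependence on $w$ and $g$ by more than a logarithmic factor. In particular, a grace period shorter than $\sqrt{w}$ saves essentially nothing in the worst case.

\subsection{Drift Detection}

The problem above was designed to be hard. We now turn to a natural one, suggested by the interest of \cite{DPSW} in detecting changes of the data distribution. Let each item be a vector in $[\Delta]^d$, such as the frequency vector of one time unit, and define
\[
\drift(W)=\max_{x,x'\in W}\|x-x'\|_2.
\]
A $c$-approximation is a number between $\drift(W_t)/c$ and $\drift(W_t)$. For fixed $c>3$, the algorithm of \cite{CSS16} computes one by storing $O(\log(d\Delta))$ vectors with their arrival times. When $d,\Delta=O(\log w)$, this is polylogarithmic space.

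\begin{theorem}
\label{thm-drift}
Fix $c\geq1$, let $L=\lceil2c^2\rceil+1$, and let $w\geq g+2$. There are $d,\Delta=O_c(\log w)$ such that every algorithm that $c$-approximates the drift with failure probability at most $1/3$ and has $(g,\frac{1}{20L})$-forgetful answers uses at least $\frac{1}{100L^2}\big(\frac{w}{g+2}\big)^{1/L}$ bits.
\end{theorem}
\begin{proof}
Set
\[
k=\Big\lfloor\Big(\frac{w}{g+2}\Big)^{1/L}\Big\rfloor,\qquad d=\lceil8L^4\ln(100w^2)\rceil,\qquad N=100dL^2,\qquad\Delta=N+4L,
\]
and let $Q=\{2L+1,\dots,2L+N\}^d$. Consider a complete $k$-ary tree of depth $L$. The root carries a point $u$, and each edge carries a vector in $\{-1,1\}^d$. The point of a node is $u$ plus the vectors on its path from the root. The stream lists the points of the leaves from left to right, each $g+1$ times, and then repeats $u$. Choose a uniformly random root-to-leaf path $v_0,\dots,v_L$, and query when the window starts at the last occurrence of the leaf $v_L$. Since $k^L(g+1)<w$, the window extends past the last leaf and contains $u$.

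In \emph{experiment $j$}, for $0\leq j\leq L$, the point $u$ is uniform in $Q$. The first $j$ edges of the chosen path all carry the same uniform sign vector $x$, and all other edges carry independent uniform sign vectors. Let $p_j$ be the probability that a given $\sigma$-bit algorithm outputs at least $L\sqrt{d}/c$.

\emph{The two ends.} In experiment $L$, the window contains $u$ and $u+Lx$, so $p_L\geq2/3$. In experiment $0$, the difference of two items is a sum of at most $2L$ independent sign vectors. Its squared norm is a sum of $d$ independent variables in $[0,4L^2]$, each with mean at most $2L$. By Hoeffding's inequality, it exceeds $(2L+1)d$ with probability at most $\exp(-d/(8L^4))\leq1/(100w^2)$. Moreover, $c^2\leq(L-1)/2$ implies $2L+1<L^2/c^2$. A union bound over the pairs gives $p_0\leq1/3+1/100$.

\emph{One step.} Fix $j<L$, and make the same two changes to experiments $j$ and $j+1$.
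\begin{itemize}
  \item Draw the point $u'$ of $v_j$ uniformly from $Q$, independently of $x$, and set $u=u'-jx$. All points stay in $[\Delta]^d$. Given $x$, this shifts the distribution of $u$ by at most $L$ in each coordinate, so it changes each probability by at most $dL/N=1/(100L)$.
  \item Overwrite all items that precede the leaves below $v_j$ with a fixed point. The last $w+g$ items begin at the first occurrence of the leaf $v_L$ and are unaffected. This changes each probability by at most $1/(20L)$.
\end{itemize}
We generate the two modified experiments together. Draw and fix $v_j$, $u'$, and $2k$ independent uniform sign vectors $x_{r,0},x_{r,1}$ for $r\in[k]$. Let $Y$ be uniform in $\{0,1\}^k$. Put $x_{r,Y_r}$ on the $r$-th edge leaving $v_j$, and put independent sign vectors on all deeper edges below $v_j$. This defines the stream up to the last leaf below $v_j$, without reference to $x$ or to the rest of the path. Let $M$ be the memory at that point.

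Now choose $r$ uniformly, let $v_{j+1}$ be the $r$-th child of $v_j$, and set $x=x_{r,1}$. The remaining items and the query time are generated from the fixed values, $r$, and fresh randomness. On average over the fixed values, conditioning on $Y_r=1$ gives the modified experiment $j+1$. Conditioning on $Y_r=0$ gives the modified experiment $j$. By Lemma~\ref{lm-index},
\[
|p_{j+1}-p_j|\leq\frac{2}{100L}+\frac{2}{20L}+\sqrt{2\sigma/k}.
\]
Summing over $j$ gives $1/3-1/100\leq12/100+L\sqrt{2\sigma/k}$. Hence $\sigma\geq k/(50L^2)$, and $k\geq\frac12(\frac{w}{g+2})^{1/L}$ completes the proof.
\end{proof}

Appendix~\ref{app-drift} gives a forgetful $c$-approximation with $w^{1/(2(c-3)^2)}\cdot\poly(d,\Delta,\log w)$ bits. Thus $1/(2c^2)$ is the correct exponent as $c$ grows, including its leading constant.

\section{Private Forgetful Histograms}
\label{sec-smooth}

We now show that forgetting is cheap for smooth functions and can be combined with DP. Let $\phi$ be $(\alpha_1,\alpha_2)$-smooth. Let $\mathcal{B}$ be an $\varepsilon_0$-DP insertion-only algorithm with $\sigma$ bits for streams of length at most $w$. After each item, $\mathcal{B}$ makes a release, which it keeps in its memory. We say that a run of $\mathcal{B}$ \emph{succeeds} if all its releases meet their accuracy guarantees, which include an estimate of $\phi$ within a factor $1\pm\alpha_2/8$. Assume that this happens with probability at least $1-\eta/(6w)$.

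\subsection{Algorithm Description}

A smooth histogram decides whether to keep a checkpoint by consulting an older checkpoint, whose items expire first. We make every such decision from newer items alone. A \emph{dyadic interval} has the form $[(q-1)2^h+1,q2^h]$. Set
\[
\Lambda=\lfloor\log_2w\rfloor+1,\qquad K=\lfloor5\ln(\Phi)/\alpha_2\rfloor+1,\qquad J=2\Lambda(K+1).
\]

\paragraph{Sketch Construction}
Algorithm~\ref{alg:smooth} creates a \emph{node} for each dyadic interval $[a,b]$ of length at most $w$. The node owns two copies of $\mathcal{B}$ with their own coins. The \emph{outer} copy reads the stream from position $a$, and the \emph{inner} copy reads it from position $b+1$. Once their estimates are close, the items of $[a,b]$ no longer matter much, and the node is deleted with both copies. Nodes are stored in a canonical order.

\begin{algorithm}[t]
\small
\caption{Forgetful Histogram Construction (step $t$)}
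\label{alg:smooth}
\begin{algorithmic}[1]
\State Delete every node $[a,b]$ with $a\leq t-w$
\State Create a node for each dyadic interval $[t,b]$ of length at most $w$, and start its outer copy
\State Start the inner copy of each node $[a,t-1]$
\State Feed $s_t$ to all copies
\For{each length, and each node $[a,b]$ of that length from newest to oldest}
  \If{$b<t$ \textbf{and} (inner estimate) $\geq(1-\alpha_2/2)\cdot$(outer estimate)}
    \State Delete the node \label{ln-redundant}
  \ElsIf{$K$ newer nodes of the same length remain}
    \State Delete the node \label{ln-overflow}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Query Processing}
Partition $[t-w+1,t]$ into its maximal dyadic intervals, of which there are at most $2\Lambda$. Select the oldest one that is still a node, and return the release of its outer copy. Such a node exists, since no deletion rule has yet applied to the interval that ends at $t$.

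\subsection{Theoretical Analysis}

\begin{lemma}
\label{lm-smooth-privacy}
Algorithm~\ref{alg:smooth} is forgetful and $J\varepsilon_0$-DP.
\end{lemma}
\begin{proof}
Fix the coins. The rules for a node $[a,b]$ refer only to the time, its own copies, and newer nodes. By induction from newer to older nodes, its presence and content at time $t$ depend only on $S[a,t]$. Every stored node has $a>t-w$, so the algorithm is forgetful.

For privacy, consider the record of all releases of all copies up to any time. The answers are a function of this record, and the releases before step $t$ determine which copies are fed at step $t$. Fix a record that is consistent with the rules. Since the copies have independent coins, its probability is the product, over the copies, of the probability that the copy makes its recorded releases on its portion of the stream. At most $K$ nodes of each length survive a step, so at most $J$ copies read any one item. Changing that item changes at most $J$ factors, each by a ratio of at most $\exp(\varepsilon_0)$.
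\end{proof}

\begin{lemma}
\label{lm-smooth-accuracy}
At each time $t\geq w$, with probability at least $1-\eta$, the selected copy succeeds and has read a suffix $B$ of $W_t$ with $\phi(B)\geq(1-2\Lambda\alpha_1)\phi(W_t)$.
\end{lemma}
\begin{proof}
Consider only the nodes that start in the window. There are at most $3w$ of them. With probability at least $1-\eta$, all their copies would succeed if run up to time $t$. Assume this, and write $\phi[a,t']$ for $\phi(S[a,t'])$.

If a node $[a,b]$ with $b<t'\leq t$ is examined at time $t'$ and is not deleted in Line~\ref{ln-redundant}, then
\[
\phi[b+1,t']<\Big(1-\frac{\alpha_2}{2}\Big)\frac{1+\alpha_2/8}{1-\alpha_2/8}\,\phi[a,t']\leq\Big(1-\frac{\alpha_2}{5}\Big)\phi[a,t'].
\]
Nodes of one length are disjoint, and $\phi$ is monotone on suffixes. Hence at most $5\ln(\Phi)/\alpha_2$ nodes of that length satisfy this inequality at time $t'$. At most one more has $b\geq t'$. These are at most $K$ nodes in total, so Line~\ref{ln-overflow} deletes none of them.

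If a node $[a,b]$ is deleted in Line~\ref{ln-redundant} at time $t'\leq t$, then
\[
\phi[b+1,t']\geq\Big(1-\frac{\alpha_2}{2}\Big)\frac{1-\alpha_2/8}{1+\alpha_2/8}\,\phi[a,t']\geq(1-\alpha_2)\phi[a,t'].
\]
By smoothness, $\phi[b+1,t]\geq(1-\alpha_1)\phi[a,t]$. All intervals of the partition that precede the selected one were deleted in this way. Multiplying their inequalities gives $\phi(B)\geq(1-\alpha_1)^{2\Lambda}\phi(W_t)\geq(1-2\Lambda\alpha_1)\phi(W_t)$.
\end{proof}

Since at most $J$ copies exist at a time, the two lemmas give the following theorem.

\begin{theorem}
\label{thm-smooth}
With $J=O(\alpha_2^{-1}\log w\log\Phi)$, Algorithm~\ref{alg:smooth} has the following properties.
\begin{enumerate}[label=\arabic*.]
  \item It is forgetful and $J\varepsilon_0$-DP.
  \item At each time, it estimates $\phi(W_t)$ within a factor $1\pm O(\alpha_1\log w)$ with probability at least $1-\eta$.
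  \item It uses $O(J(\sigma+\log w))$ bits and at most $J$ updates of $\mathcal{B}$ per item.
\end{enumerate}
\end{theorem}

The overhead is polylogarithmic whenever $\Phi=\poly(w)$ and $\phi$ is $(\alpha_1,\alpha_2)$-smooth for every $\alpha_1$ with $1/\alpha_2=\poly(1/\alpha_1)$. We finish with frequency estimation. Let $f_t=(f_{e,t})_{e\in\mathcal{E}}$ be the frequency vector of $W_t$.

\begin{corollary}
\label{cor-freq}
For $\varepsilon,\zeta,\eta\in(0,1)$, there is a forgetful $\varepsilon$-DP algorithm such that at each time $t\geq w$, with probability at least $1-\eta$,
\[
|\widehat{f}_{e,t}-f_{e,t}|\leq\zeta\|f_t\|_2+Z\qquad\text{for all }e\in\mathcal{E}.
\]
Both $Z$ and the space are $\poly(\log\frac{wm}{\eta},\frac1\zeta,\frac1\varepsilon)$.
\end{corollary}
\begin{proof}
Set $\alpha_1=\zeta^2/(16\Lambda)$, $\alpha_2=\alpha_1^2/2$, and $\Phi=w+1$. Take $\mathcal{B}$ from Theorem~\ref{thm-cs} with $\gamma=\alpha_2/8$, $\eta_0=\eta/(6w)$, and $\varepsilon_0=\varepsilon/J$. Let $Z=\max\{1,\xi/\gamma\}$ and $\phi(A)=\|f(A)\|_2+Z$, where $f(A)$ is the frequency vector of $A$. A successful run estimates $\phi$, and also each frequency, with error at most $\gamma\phi$.

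If $A=A'B$, then the nonnegativity of frequencies gives
\begin{equation}
\label{eq-l2}
\|f(A')\|_2^2\leq\|f(A)\|_2^2-\|f(B)\|_2^2\leq2\phi(A)\big(\phi(A)-\phi(B)\big).
\end{equation}
Thus $\phi(B)\geq(1-\alpha_2)\phi(A)$ implies $\phi(AC)-\phi(BC)\leq\|f(A')\|_2\leq\alpha_1\phi(A)\leq\alpha_1\phi(AC)$, and $\phi$ is $(\alpha_1,\alpha_2)$-smooth.

By Lemma~\ref{lm-smooth-accuracy}, the selected suffix $B$ satisfies $\phi(W_t)-\phi(B)\leq\zeta^2\phi(W_t)/8$. By Eq.~\ref{eq-l2}, the frequency vector of the omitted items has norm at most $\zeta\phi(W_t)/2$. Each frequency therefore has error at most $(\zeta/2+\gamma)\phi(W_t)\leq\zeta\|f_t\|_2+Z$.
\end{proof}

\paragraph{Comparison with Existing Private Sketches}
Since $\|f_t\|_2\leq w$, Corollary~\ref{cor-freq} gives error $\zeta w+Z$. For fixed $\zeta$ and $\varepsilon$, both $Z$ and the space are polylogarithmic in $w$, whereas the corresponding terms in \cite{DPSW} are $\tilde{O}(\sqrt{w})$. Polylogarithmic bounds for private smooth functions were already known \cite{Epasto23}. The new point is that they remain possible with exact forgetting.

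\section{Conclusion}
\label{sec-conclusion}

Accuracy over a sliding window and deletion of the expired data are different requirements. We showed that the worst-case gap between them is a factor of $\tilde{\Theta}(\sqrt{w})$ in space, or $\tilde{\Theta}(\min\{\sqrt{w},w/g\})$ with a grace period. The gap is polynomial in $w$ for drift detection and at most polylogarithmic for frequency estimation, even under DP.

Two questions remain open. The first is whether a general conversion with this overhead can run in polynomial time or preserve DP. The second is the price of forgetting for other non-smooth problems, such as maximum matching.

\appendix

\section{A Forgetful Algorithm for Drift Detection}
\label{app-drift}

We combine Gaussian projections, used for the diameter by Indyk \cite{Indyk03}, with reference points at the ends of dyadic intervals.

\begin{theorem}
\label{thm-drift-upper}
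Fix $c>3$. For all sufficiently large $w$, there is a forgetful algorithm that $c$-approximates the drift over $[\Delta]^d$ with failure probability at most $1/3$ and uses $w^{1/(2(c-3)^2)}\cdot\poly(d,\Delta,\log w)$ bits.
\end{theorem}
\begin{proof}
The algorithm generates \emph{reports} $(i,y)$, each claiming that the items from position $i$ onward have drift at least $y\geq0$. For each integer $x\in[d\Delta^2]$, it stores the latest unexpired $i$, if any, that has a report $(i,y)$ with $\lceil y^2\rceil\geq x$. Its answer $\widehat{D}$ is $\sqrt{x}$ for the largest $x$ with a stored position, or $0$ if there is none. Squared distances are integers. So, if all reports with $i$ in the window are true, then $\widehat{D}\leq\drift(W_t)$, and $\widehat{D}\geq y$ for each of them.

Let $N=\lceil w^{1/(2(c-3)^2)}\rceil$, $T=\lceil8\ln w\rceil$, and $A=\sqrt{\ln w}+\sqrt{2\ln N}+2$. Each dyadic interval $[a,b]$ of length $2^h<2w$ generates reports of two types.
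\begin{enumerate}[label=\arabic*.]
  \item It keeps $s_b$ for the next $2^h$ steps, or until $s_b$ expires. At each such time $t'$, it reports $(b,\|s_{t'}-s_b\|_2)$.
  \item At time $a$, it draws $T$ groups $G_1,\dots,G_T$ of $N$ independent standard Gaussian vectors each. At time $b$, it reports $(i,Z_i/A)$ for every unexpired $i\in[a,b]$, where
  \[
  Z_i=\frac1T\sum_{q=1}^{T}\;\max_{z\in G_q}\;\max_{i\leq j\leq b}\;\langle z,s_j-s_b\rangle.
  \]
\end{enumerate}

\emph{Space and forgetting.} Clip each Gaussian coordinate at $\pm\ln(wd)$ and round it to a multiple of $1/(d\Delta)$. An inner product $\langle z,s_j\rangle$ then takes $\poly(d,\Delta,\log w)$ values. While $[a,b]$ is being read, store for each $z$ and each value the latest unexpired position in $[a,b]$ at which that value occurred. These tables determine all the $Z_i$, and they are erased together with the Gaussian vectors at time $b$. Only $O(\log w)$ intervals are active at once, which gives the space bound. For fixed coins, the tables and the stored points depend only on the window, and a report $(i,y)$ depends only on the items from position $i$ onward. Hence the algorithm is forgetful.

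\emph{Accuracy of the reports.} Reports of the first type are true. For the second type, let $D_i=\drift(S[i,b])$ and $r_i=\max_{i\leq j\leq b}\|s_j-s_b\|_2\in[D_i/2,D_i]$. First consider exact Gaussian vectors. By Jung's theorem, the at most $w$ points of $S[i,b]$ lie in a ball of radius $D_i/\sqrt2$. The function $z\mapsto\max_j\langle z,s_j-s_b\rangle$ therefore has mean at most $D_i\sqrt{\ln w}$, and it is $D_i$-Lipschitz. Gaussian concentration and the standard bounds on expected maxima give
\[
(1-o(1))\,r_i\sqrt{2\ln N}\;\leq\;\mathbb{E}Z_i\;\leq\;D_i\big(\sqrt{\ln w}+\sqrt{2\ln N}\big),
\]
where $o(1)$ refers to $w\to\infty$. As a function of all the Gaussian vectors, $Z_i$ is $(D_i/\sqrt{T})$-Lipschitz. It thus deviates from its mean by more than $D_i$ with probability at most $2w^{-4}$. Rounding adds an error of at most $D_i$. There are $O(w\log w)$ reports of this type with $i$ in the window, and they involve $\poly(w,d)$ Gaussian coordinates. With probability $1-o(1)$, none of these coordinates is clipped and every computed $Z_i$ is within $2D_i$ of the mean above. Since $A\leq(c-2)\sqrt{2\ln N}+2$, for large $w$ we obtain
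\[
\frac{r_i}{c-1}\leq\frac{Z_i}{A}\leq D_i.
\]

\emph{Approximation ratio.} Suppose that the drift is positive, and let positions $i<i'$ of the window attain it. Let $2^h$ be the smallest length for which $i$ and $i'$ lie in the same or in adjacent dyadic intervals. By minimality, the intervals are distinct and $2^h<2w$. If $[a,b]$ is the one containing $i$, then $i\leq b<i'\leq b+2^h$. Both $(i,Z_i/A)$ and $(b,\|s_{i'}-s_b\|_2)$ have been reported, so
\[
\drift(W_t)\leq r_i+\|s_{i'}-s_b\|_2\leq(c-1)\widehat{D}+\widehat{D}=c\widehat{D}.\qedhere
\]
\end{proof}

\end{document}
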